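# A Square-Root Law for Backward Reachability of Small Targets under Norm-Bounded Actuator Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust backward reachable set of a control-affine system is determined to leading order as its ellipsoidal target shrinks to an equilibrium. The linearization is assumed controllable, and the input set compact, convex and symmetric. The whole input is perturbed by a nonlinear time-varying operator of $\mathcal L_2$ gain at most $\sigma\in(0,1)$. For a target of size $\epsilon$, the set is asymptotic to $\sqrt\epsilon$ times an explicit ellipsoid. This settles how far the integral quadratic constraint method of Yin, Seiler and Arcak can be improved in this limit. Its dissipation conditions attain the ellipsoid. With static feedback, the best storage functions that are quadratic in the state lose exactly a factor $\sqrt2$ in every direction, for every such plant. Symmetric convex polynomials of degree $2d$ lose a plant-independent factor $1+\Theta(1/d)$. With the method's auxiliary controller states, the best quadratic storage functions lose at most $\sqrt2\,r^{1/4}$, where $r$ is the rank of the input matrix, and the exponent is sharp.

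## I. Introduction

A robust backward reachable set (BRS) collects the initial states from which one controller meets a terminal constraint under every perturbation in a given class. Inner-approximations of this set serve as safety certificates. When one turns out small, the designer needs to know whether the cause is the certificate or the uncertainty.

Hamilton–Jacobi equations characterize the BRS for pointwise bounded disturbances [2]. Storage functions found by sum-of-squares (SOS) programming give inner-approximations [3]. Yin, Seiler and Arcak [1] combined storage functions with integral quadratic constraints (IQCs) [4], and handled actuator uncertainty by adding auxiliary states to the controller. Polynomial generalizations of IQCs have since been proposed [5].

The closest exact result is due to Rousse, Garoche and Henrion [6]. They describe forward reachable sets of linear systems under a hard IQC, with the control signal given. Synthesis with both amplitude and energy constraints is studied in [7], and safety under a disturbance budget in [8]. There the budget is fixed in advance, whereas under actuator uncertainty the controller's own effort replenishes it. Impossibility results for constrained linear systems with pointwise bounded disturbances appear in [9].

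To our knowledge, the BRS under input saturation and norm-bounded actuator uncertainty has not been determined, so the conservatism of [1] for this class has been unknown. In this paper we determine both as the target shrinks, under Assumption 1 below.

There are three contributions. First, we show that the BRS of a target of size $\epsilon$ is asymptotic to $\sqrt\epsilon\,\mathcal E$ for an explicit ellipsoid $\mathcal E$. The outer bound holds for all causal controllers, and the conditions of [1, Theorem 2] attain it. Second, for static feedback we find the exact fraction of $\mathcal E$ certified by quadratic storage functions, and by symmetric convex polynomials of each degree. The fraction is $0.707$ at degrees two and four, and $0.851$ at degree six. Third, we find the worst-case order of the additional loss that auxiliary states cause at degree two. Throughout, degree refers to the state variables, the time dependence is any $\mathcal C^1$ function, and the certifying sublevel set is compact.

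Section II proves the outer bound, and Section III constructs matching certificates. Sections IV and V treat fixed degree and auxiliary states. Section VI gives two examples, and Section VII concludes.

### A. Notation

The Euclidean norm is $|\cdot|$, its unit ball is $\mathbb B$, and $\|\cdot\|_{2,[0,t]}$ is the $\mathcal L_2$ norm on $[0,t]$. The parameter $\epsilon>0$ is always sufficiently small. The letter $C$ denotes constants that may depend on the problem data and on previously fixed quantities. They never depend on $\epsilon$, the controller or the certificate.

## II. Backward Reachability with Small Targets

### A. Problem Setup

On a fixed horizon $[0,T]$, consider

$$\dot x=f(x)+g(x)(u+w),\qquad w=\Delta(u),\qquad x(0)=\xi,\tag{1}$$

with $x(t)\in\mathbb R^n$ and $u(t)\in U\subset\mathbb R^m$.

**Assumption 1.**

1. The maps $f,g$ are $\mathcal C^2$, $f(0)=0$, and the pair $A:=\partial_xf(0)$, $B:=g(0)$ is controllable.
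2. The set $U=-U$ is compact and convex, with nonempty interior.
3. The perturbation $\Delta$ is any causal operator whose $\mathcal L_2[0,T]$ gain is at most $\sigma\in(0,1)$.
4. The target is $\epsilon X$, where $X=\{x:x^\top Nx\le1\}$ and $N\succ0$.

This is the actuator model of [1, Section III] with the perturbation class of [1, Example 1(b)]. A causal $\Delta$ belongs to the class exactly when every input satisfies the hard IQC

$$b(t):=\int_0^t\big(\sigma^2|u|^2-|w|^2\big)\,dt'\ \ge0,\qquad t\in[0,T].\tag{2}$$

We call $b$ the *reserve* of the perturbation and, following [6], track it along with the state.

**Definition 1.** The set $BRS_\epsilon$ consists of those $\xi$ for which one causal controller ensures $u(t)\in U$ on $[0,T]$ and $x(T)\in\epsilon X$ for every $\Delta$. The controller may use $\xi$ and the past of all signals.

Feedback loops are taken to be well posed. The outer bound uses this only for the two operators in (8), and the inner bounds hold for every solution of the loop.

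### B. The Limiting Ellipsoid

For $\zeta,u\in\mathbb R^m$, define

$$\begin{aligned}\mathcal H(\zeta,u)&:=\max_w\big\{\zeta^\top(u+w)+\sigma^2|u|^2-|w|^2\big\}=\tfrac14|\zeta|^2+\zeta^\top u+\sigma^2|u|^2,\\ H(\zeta)&:=\min_{u\in U}\mathcal H(\zeta,u).\end{aligned}\tag{3}$$

The minimizer $u^*(\zeta)$ is the projection of $-\zeta/(2\sigma^2)$ onto $U$, so it is continuous. With $\mu:=\sigma^2/(1-\sigma^2)$,

$$\mathcal H\big(\zeta,-\zeta/(2\sigma^2)\big)=-|\zeta|^2/(4\mu).\tag{4}$$

Thus $H\le0$ near the origin, while $H>0$ far from it. Let $h(p):=(p^\top N^{-1}p)^{1/2}$ be the support function of $X$, and set

$$\begin{gathered}\Gamma:=\inf\{h(p):H(B^\top p)>0\}\in(0,\infty),\qquad W:=\int_0^Te^{-At}BB^\top e^{-A^\top t}dt,\\ \mathcal E:=\{\xi:\mu\,\xi^\top W^{-1}\xi\le\Gamma\}.\end{gathered}\tag{5}$$

By continuity, $H(B^\top p)\le0$ whenever $h(p)\le\Gamma$.

To leading order, steering $\xi$ to the origin lets the perturbation collect a reserve $\mu\,\xi^\top W^{-1}\xi$, and the largest reserve that the saturated actuator can withstand near time $T$ is $\epsilon\Gamma$. The next two lemmas supply the perturbation's side of these statements. The first relies on the familiar fact that the linearization governs small-energy trajectories; see, e.g., [10].

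**Lemma 1.** Fix $K,\Gamma_1>0$, and let $x$ solve the differential equation in (1).

(a) If $x(T)\in\epsilon X$, $T-t\le K\epsilon$ and $|u+w|\le C$ on $[t,T]$, then $|x|\le C\epsilon$ on $[t,T]$.

(b) If $w=-\sigma^2u$ on $[0,t_1]$, $|x(t_1)|\le C\epsilon$ and $b(t_1)\le\epsilon\Gamma_1$, then

$$(\mu\,\xi^\top W^{-1}\xi)^{1/2}\le\sqrt{\epsilon\Gamma_1}+C\epsilon.\tag{6}$$

*Proof.* For (a), integrate backward from $T$, using $|\dot x|\le C$ while $|x|\le1$.

For (b), put $v=(1-\sigma^2)u$, so that $\|v\|_{2,[0,t_1]}^2=b(t_1)/\mu$. While $|x|\le1$, we have $|\dot x|\le C(|x|+|v|)$. Gronwall's inequality, applied backward from $t_1$, gives $|x|\le C\sqrt\epsilon$ on $[0,t_1]$. Hence $\dot x-Ax-Bv$ has $\mathcal L_1$ norm at most $C\epsilon$, and

$$\xi=-\int_0^{t_1}e^{-At}Bv\,dt+O(\epsilon).$$

The integral has $W^{-1}$-norm at most $\|v\|_{2,[0,t_1]}$. ∎

**Lemma 2.** If $H(\zeta)>0$, there are $\alpha>\beta>0$ such that

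$$w_\pm(u):=\pm\frac{\zeta}{|\zeta|}\sqrt{\beta+\sigma^2|u|^2}\tag{7}$$

satisfies $\pm\zeta^\top(u+w_\pm(u))\ge\alpha$ for all $u\in U$.

*Proof.* Let $u_0=u^*(\zeta)$, $\alpha=\zeta^\top u_0+\frac12|\zeta|^2$ and $\beta=\frac14|\zeta|^2-\sigma^2|u_0|^2$. Then $\alpha-\beta=H(\zeta)>0$. Optimality of $u_0$ gives

$$(\zeta+2\sigma^2u_0)^\top(u-u_0)\ge0\qquad\forall u\in U.$$

Taking $u=0$ shows that $\beta\ge H(\zeta)>0$. The function $u\mapsto\zeta^\top u+|\zeta|\sqrt{\beta+\sigma^2|u|^2}$ is therefore convex. At $u_0$ its value is $\alpha$ and its gradient is $\zeta+2\sigma^2u_0$, so $u_0$ minimizes it over $U$. This proves the claim for $w_+$. The claim for $w_-$ follows from $U=-U$. ∎

The signals (7) spend the reserve at the constant rate $\beta$, whatever the controller does. The perturbation can therefore time a push to end exactly at $T$.

### C. An Outer Bound for All Controllers

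**Theorem 1.** Let Assumption 1 hold, and let $\eta>1$. Then $BRS_\epsilon\subseteq\eta\sqrt\epsilon\,\mathcal E$ for all sufficiently small $\epsilon$.

*Proof.* Choose $p$ with $H(B^\top p)>0$ and $h(p)<\eta^2\Gamma$. Apply Lemma 2 to $\zeta=B^\top p$, and put $\tau=\epsilon h(p)/\beta$ and $t_1=T-\tau$. Define

$$\Delta_\pm(u)(t):=\begin{cases}-\sigma^2u(t),&t<t_1,\\[2pt] \pm\dfrac{\zeta}{|\zeta|}\sqrt{\min\{\beta,b(t_1)/\tau\}+\sigma^2|u(t)|^2},&t_1\le t\le T,\end{cases}\tag{8}$$

where $b(t_1)=\sigma^2(1-\sigma^2)\|u\|^2_{2,[0,t_1]}$. Both operators are causal and satisfy (2) for every input.

Let $\xi\in BRS_\epsilon$, and let $x_\pm$ be the trajectories of a successful controller under $\Delta_\pm$. They agree up to $t_1$. By Lemma 1(a), $|x_\pm|\le C\epsilon$ on $[t_1,T]$.

Suppose that $b(t_1)\ge\epsilon h(p)$. Then the minimum in (8) equals $\beta$, and Lemma 2 gives $\pm p^\top\dot x_\pm\ge\alpha-C\epsilon$ on $[t_1,T]$. Both endpoints lie in $\epsilon X$, so

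$$2\epsilon h(p)\ \ge\ p^\top\big(x_+(T)-x_-(T)\big)\ \ge\ 2\epsilon h(p)\,\frac{\alpha-C\epsilon}{\beta}.$$

This is false for small $\epsilon$, because $\alpha>\beta$. Hence $b(t_1)<\epsilon h(p)$, and Lemma 1(b) finishes the proof. ∎

## III. Attaining the Bound with Storage Functions

### A. Certificates

A *static* controller is $u=k(t,x)$, with closed-loop state $z=x$. An *extended* controller uses the auxiliary states of [1]:

$$u=\tilde x,\qquad\dot{\tilde x}=\tilde k(t,x,\tilde x),\qquad\tilde x(0)=0,\qquad z=(x,\tilde x).$$

The maps $k,\tilde k$ are continuous, and locally Lipschitz in the state.

**Definition 2.** A static or extended *certificate* consists of a controller of that type, a $\mathcal C^1$ function $V(t,z)$ and a level $\gamma$. The set $\Omega:=\{(t,z):0\le t\le T,\ V\le\gamma\}$ must be compact, and on $\Omega$

$$\dot V+\sigma^2|u|^2-|w|^2\le0\qquad\forall w\in\mathbb R^m,\tag{9a}$$

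$$u\in U,\qquad\text{and}\qquad x\in\epsilon X\ \text{ if }t=T.\tag{9b}$$

Here $\dot V$ is the derivative along the closed loop driven by $w$. The *certified set* consists of those $\xi$ with $V(0,z(0))<\gamma$.

Extended certificates express the conditions of [1, Theorem 2] without external disturbance and with the IQC multiplier scaled to one. Our $\gamma$ is the level $\gamma+R^2$ of that theorem. Static certificates express [1, Theorem 1] with the IQC allowed to depend on $u$. Compactness is added to exclude finite escape times.

If $V(t_0,z(t_0))<\gamma$ and $b\ge b(t_0)$ on $[t_0,T]$, then the integration argument of [1] shows that the trajectory stays in $\Omega$, with

$$V(t,z(t))+b(t)-b(t_0)\le V(t_0,z(t_0)),\qquad t\in[t_0,T].\tag{10}$$

In particular, certified sets lie in $BRS_\epsilon$.

**Definition 3.** A class of certificates *attains* $\eta$ if, for each $\eta'\in(0,\eta)$ and all small $\epsilon$, some member certifies all of $\eta'\sqrt\epsilon\,\mathcal E$. It is *limited to* $\eta$ if, for each $\eta'>\eta$ and all small $\epsilon$, all its certified sets lie in $\eta'\sqrt\epsilon\,\mathcal E$. If both hold, it has *efficiency* $\eta$.

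### B. Construction

A *profile* is a nonconstant, even, convex polynomial $\varphi$ on $\mathbb R$ with $\varphi(0)=0$. The storage function below is quadratic until shortly before $T$. It then switches to a chosen profile, which determines how much reserve it can withstand.

**Proposition 1.** Let Assumption 1 hold, and let $\varphi$ be a profile with $\varphi(1)=1$ and $\varphi''(0)>0$. Let $\Gamma_0>0$ and $\nu\in(0,1)$. Let $\kappa:\mathbb R^n\to\mathbb R^m$ be continuous, with

$$\kappa(q)\in\nu U\quad\text{and}\quad\mathcal H(B^\top q,\kappa(q))\le0\qquad\text{whenever }h(q)\le\Gamma_0.\tag{11}$$

Then for $0<\Gamma_1<\Gamma_0/\varphi'(1)$ and all small $\epsilon$, the set $\{\xi:\mu\,\xi^\top W^{-1}\xi\le\epsilon\Gamma_1\}$ is certified both by a static certificate and by an extended one.

The static storage function is an even convex polynomial in $x$, of the same degree as $\varphi$. If $\varphi(s)=s^2$ and $\kappa$ is linear, then the extended storage function is quadratic in $z$.

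*Proof. Step 1: the storage function.* Put

$$\gamma=\epsilon\Gamma_0/\varphi'(1),\qquad\nu'=(1+\nu)/2,\qquad G(t)=e^{A(T-t)}B,\qquad y=e^{A(T-t)}x.$$

Write $\varphi(s)=\psi(s^2)$, and let $\ell_0,\ell_1$ be the minimum and maximum of $\psi'$ on $[0,1]$. Then $0<\ell_0\le1\le\ell_1$. Fix $\lambda_0\in(0,1)$ so small that

$$\lambda_0G(t)^\top q/(2\sigma^2)\in(\nu'-\nu)U\qquad\text{for }t\in[0,T],\ h(q)\le\Gamma_0.$$

For a constant $K$ to be fixed in Step 3, take two monotone $\mathcal C^1$ functions of time:

- $\vartheta$ equals $0$ for $t\le T-3K\epsilon$ and $1$ for $t\ge T-2K\epsilon$;
- $\lambda$ equals $1$ for $t\le T-2K\epsilon$ and $\lambda_0$ for $t\ge T-K\epsilon$.

With $\ell=\vartheta\ell_0+(1-\vartheta)\ell_1$, define

$$\begin{gathered}Q(t)=\frac{\epsilon^2}{\gamma}N^{-1}+\frac1\mu\int_t^T\lambda\ell\,GG^\top dt',\qquad s=\big(y^\top Q^{-1}y/\gamma\big)^{1/2},\\ V_0(t,x)=\gamma\big[\vartheta\varphi(s)+(1-\vartheta)\ell_1s^2\big].\end{gathered}\tag{12}$$

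This is a nonnegative, even, convex polynomial in $x$. Its $\gamma$-sublevel set lies in the compact set $\Omega_0:=\{(t,x):s\le1\}$. On $\Omega_0$ we have $|x|\le C\sqrt\epsilon$, and $x\in\epsilon X$ if $t=T$. All estimates below are on $\Omega_0$.

*Step 2: gradient bounds.* Let

$$a=\vartheta\psi'(s^2)+(1-\vartheta)\ell_1\in[\ell,\ell_1],\qquad q=2aQ^{-1}y,\qquad\zeta=G^\top q.$$

Then $\partial_xV_0=q^\top e^{A(T-t)}$. Since $\dot\vartheta\ge0$ and $\varphi(s)\le\ell_1s^2$,

$$\partial_tV_0+\partial_xV_0\,Ax=\gamma\dot\vartheta\big(\varphi(s)-\ell_1s^2\big)+\frac{\lambda\ell}{4\mu a}|\zeta|^2\le\frac{\lambda}{4\mu}|\zeta|^2.\tag{13}$$

Moreover, $q^\top Qq=\gamma(2as)^2\le C\epsilon$. Where $\vartheta=1$, we have $2as=\varphi'(s)\le\varphi'(1)$, and $Q\succeq\epsilon^2N^{-1}/\gamma$ then gives $h(q)\le\Gamma_0$. Thus (11) applies wherever $\lambda<1$.

For any fixed vector $q$,

$$(T-t)\,|G(t)^\top q|^2\le C\int_t^T|G(t')^\top q|^2dt'.$$

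Indeed, each component of $G^\top q$ solves a fixed linear differential equation of order $n$. After $[t,T]$ is rescaled to $[0,1]$, the coefficients of this equation lie in a compact set. The squared $\mathcal L_2[0,1]$ norm of a solution is a positive definite form in its initial data, and is continuous in the coefficients. It is therefore uniformly positive definite.

Combining these facts with (12) gives

$$|\zeta|^2\le\frac{C_1\epsilon}{T-t+\epsilon},\qquad|q|\le C\omega_\epsilon(t),\qquad\omega_\epsilon(t)^2:=\frac{\epsilon}{\epsilon+\lambda_{\min}\big(\int_t^TGG^\top dt'\big)},\tag{14}$$

where $C_1$ does not depend on $K$. We have $\omega_\epsilon\le1$, and controllability gives $\omega_\epsilon(t)\to0$ as $\epsilon\to0$ for each $t<T$.

*Step 3: the feedback.* Fix $K$ so large that $|\zeta|^2\le C_1/K$ implies $\zeta/(2\sigma^2)\in\nu U$. Define

$$k_0=(1-\lambda)\kappa(q)-\lambda\zeta/(2\sigma^2).$$

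For $T-t\ge K\epsilon$, convexity of $U$ gives $k_0\in\nu U$. For $T-t\le K\epsilon$, the choice of $\lambda_0$ gives $k_0\in\nu'U$. Since $\lambda=1$ unless $T-t\le2K\epsilon$, we also have $|k_0|^2\le C\epsilon/(T-t+\epsilon)$.

Where $\lambda<1$, we have $|\zeta-B^\top q|\le C\epsilon|q|$. Convexity of $\mathcal H$ in $u$, together with (4) and (11), therefore yields

$$\mathcal H(\zeta,k_0)\le-\frac{\lambda}{4\mu}|\zeta|^2+C\epsilon|q|.\tag{15}$$

*Step 4: the nonlinear terms.* Let $\zeta'=g(x)^\top\partial_xV_0^\top$. Since $|x|\le C\sqrt\epsilon$,

$$|\zeta'-\zeta|\le C\sqrt\epsilon\,|q|,\qquad|\partial_xV_0\,(f(x)-Ax)|\le C\epsilon|q|.$$

Also,

$$\mathcal H(\zeta',k_0)-\mathcal H(\zeta,k_0)=(\zeta'-\zeta)^\top(k_0+\zeta/2)+\tfrac14|\zeta'-\zeta|^2.$$

By (13)–(15), for a large enough $C$,

$$\partial_tV_0+\partial_xV_0\,f+\mathcal H(\zeta',k_0)<\delta_\epsilon(t):=\frac{C\epsilon\,\omega_\epsilon(t)}{\sqrt{T-t+\epsilon}}.$$

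Hence $V:=V_0+\int_t^T\delta_\epsilon\,dt'$ and $k_0$ satisfy (9a) strictly on $\Omega_0$. Dominated convergence gives $\int_0^T\delta_\epsilon\,dt=o(\epsilon)$.

Choose a polynomial $k$ so close to $k_0$ on $\Omega_0$ that strictness persists and $|k-k_0|\le\sqrt\epsilon$. If $\varphi(s)=s^2$ and $\kappa$ is linear, take $k=k_0$ instead, which is linear in $x$ and $\mathcal C^1$ in $t$. Then $(V,k,\gamma)$ is a static certificate.

Since $Q(0)=(\ell_1/\mu)e^{AT}We^{A^\top T}+O(\epsilon)$, we obtain, uniformly on the set in the statement,

$$V(0,\xi)=\mu\,\xi^\top W^{-1}\xi+o(\epsilon)\le\epsilon\Gamma_1+o(\epsilon)<\gamma.$$

*Step 5: auxiliary states.* We use integrator backstepping [11]. Fix $\delta>0$ with $\nu'U+2\delta\mathbb B\subseteq U$, and put

$$\tilde V=V+\frac{\gamma}{\delta^2}|\tilde x-k|^2,\qquad\tilde k=-\Lambda(\tilde x-k).$$

On the compact set $\{\tilde V\le\gamma\}$ we have $V\le\gamma$ and $|\tilde x-k|\le\delta$, so (9b) holds.

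The left side of (9a), maximized over $w$, has the form $\Xi-2\gamma\delta^{-2}\Lambda|\tilde x-k|^2$. Here $\Xi$ is continuous, independent of $\Lambda$, and negative where $\tilde x=k$. By compactness, (9a) holds for large $\Lambda$.

Finally, $|k(0,\xi)|^2\le C\epsilon$, so $\tilde V(0,\xi,0)=V(0,\xi)+O(\epsilon^2)<\gamma$. ∎

### C. The Square-Root Law

Proposition 1 leads to an extremal problem in one variable:

$$\rho_d:=\sup\{\varphi(1)/\varphi'(1):\ \varphi\text{ is a profile of degree at most }2d\}.$$

**Lemma 3.** We have $\rho_1=\rho_2=\frac12$, $\rho_3=\frac{7+\sqrt{21}}{16}$, and $\frac1{2\pi d}\le1-\rho_d\le\frac{25}{d}$ for all $d\ge1$.

*Proof.* Put $P=\varphi''$. Integration by parts shows that $1-\rho_d$ is the infimum of $\int_0^1sP\,ds\big/\int_0^1P\,ds$ over nonzero even polynomials $P$ of degree at most $2d-2$ that are nonnegative on $\mathbb R$.

For $d\le2$, $P$ is a nonnegative combination of $1$ and $s^2$, whose ratios are $\frac12$ and $\frac34$. For $d=3$, squares $(a_0+a_1s^2)^2$ are also allowed. Their least ratio is a generalized eigenvalue, namely the smaller root $(9-\sqrt{21})/16$ of $64x^2-72x+15$.

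For the upper bound, use the Jackson-type kernel $P=(T_j(s)/s)^4$. Here $T_j$ is the Chebyshev polynomial and $j\ge d/4$ is the largest odd integer not exceeding $(d+1)/2$. On $(0,1]$ we have $|T_j(s)/s|\le\min\{j,1/s\}$, and on $(0,1/j]$ we have $|T_j(s)/s|\ge2j/\pi$. The ratio is thus at most $j^2/\big((2/\pi)^4j^3\big)\le25/d$.

For the lower bound, normalize $\varphi'(1)=1$, so that $|\varphi'|\le1$ on $[-1,1]$. Bernstein's inequality gives $\varphi''(s)\le2d/\sqrt{1-s^2}$, and hence $\varphi'(s)\le\pi d\,s$ on $[0,1]$. Therefore $1-\varphi(1)=\int_0^1(1-\varphi')\,ds\ge1/(2\pi d)$. ∎

**Theorem 2.** Let Assumption 1 hold. Static certificates and extended certificates both have efficiency $1$. In particular, for each $\delta\in(0,1)$ and all sufficiently small $\epsilon$,

$$(1-\delta)\sqrt\epsilon\,\mathcal E\ \subseteq\ BRS_\epsilon\ \subseteq\ (1+\delta)\sqrt\epsilon\,\mathcal E.$$

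*Proof.* Take $\Gamma_0=\nu\Gamma$ and $\kappa(q)=\nu u^*(B^\top q/\nu)$. Then $\mathcal H(B^\top q,\kappa(q))=\nu^2H(B^\top q/\nu)$, so (11) holds.

Take a nearly extremal profile of degree at most $2d$, add a small positive multiple of $s^2$, and normalize it. Letting $\nu\to1$ in Proposition 1 shows that $\sqrt{\rho_d}$ is attained. Lemma 3 gives $\rho_d\to1$, and Theorem 1 supplies the outer bound. ∎

## IV. Storage Functions of Fixed Degree

We now show that the factor $\sqrt{\rho_d}$ cannot be improved within the class of functions just used. Certificates with an empty certified set are disregarded. The *depth* of a certificate is $D(t):=\gamma-\min_zV(t,z)$.

**Lemma 4.** The depth is positive and nondecreasing. Fix $K,\Gamma_1>0$ and put $t_1=T-K\epsilon$. Then $|x|\le C\epsilon$ whenever $t\ge t_1$ and $V(t,z)<\gamma$. If $D(t_1)\le\epsilon\Gamma_1$, then every certified $\xi$ satisfies (6).

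*Proof.* Run the closed loop with $w=0$ from any point where $V<\gamma$. By (10), $V$ never exceeds its initial value, and $x(T)\in\epsilon X$. Together with Lemma 1(a), this proves the first two statements.

Next, run the loop from a certified $\xi$ with $w=-\sigma^2u$. By (10), $V(t_1,z(t_1))<\gamma$ and $b(t_1)<D(t_1)$. Lemma 1(b) applies. ∎

**Theorem 3.** Let Assumption 1 hold, and let $d\ge1$.

(a) Consider certificates for which each $V(t,\cdot)$ is a convex polynomial of degree at most $2d$ that is even about some center $c(t)$. The static ones have efficiency $\sqrt{\rho_d}$, and the extended ones are limited to $\sqrt{\rho_d}$.

(b) Static certificates with $V(t,\cdot)$ a polynomial of degree at most two have efficiency $1/\sqrt2$. Extended ones are limited to $1/\sqrt2$.

(c) If evenness is dropped in (a), both classes are limited to $\sqrt{(1+x_d)/2}<1$, where $x_d$ is the largest zero of the Legendre polynomial of degree $d$.

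*Proof.* Attainment in (a) was shown in the proof of Theorem 2. A quadratic with positive depth and a compact sublevel set has a positive definite Hessian, so (b) is the case $d=1$ of (a). It remains to prove the limitations.

*Step 1: a boundary inequality.* Put $\rho=\rho_d$ in case (a) and $\rho=(1+x_d)/2$ in case (c). Let $c(t)$ minimize $V(t,\cdot)$, taking the center in case (a). We claim that

$$\rho\,\partial_zV(t,z)\,(z-c(t))\ge D(t)\qquad\text{whenever }V(t,z)=\gamma.\tag{16}$$

For $\varphi(s)=V(t,c+s(z-c))-V(t,c)$, the claim reads $\rho\varphi'(1)\ge\varphi(1)$. In case (a), this is the definition of $\rho_d$.

In case (c), write $\varphi(1)=\int_0^1(1-s)\varphi''ds$ and $\varphi'(1)=\int_0^1\varphi''ds$. The $d$-point Gauss rule on $[0,1]$ is exact for both integrals. Its weights are positive and its nodes satisfy $1-s\le\rho$. Since $\varphi''\ge0$, (16) follows.

*Step 2: the width of the sublevel set.* Fix $p$ with $H(B^\top p)>0$, and take $\alpha>\beta$ from Lemma 2 with $\zeta=B^\top p$. Choose $K$ with $\alpha(1-e^{-\beta K/h(p)})>\beta$, and put $t_1=T-K\epsilon$. Suppose that

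$$D(t_1)\ge\rho\,\epsilon h(p).\tag{17}$$

As in ellipsoidal calculus [12], we follow the support values

$$\chi_\pm(t)=\max\{\pm p^\top x:V(t,z)\le\gamma\},\qquad\chi=\tfrac12(\chi_++\chi_-)\ge0.$$

By (16), $\partial_zV\ne0$ where $V=\gamma$. Each time slice of $\Omega$ is therefore the closure of $\{V(t,\cdot)<\gamma\}$. Together with compactness of $\Omega$, this makes $\chi_\pm$ continuous. Lemma 4 then gives $|x|\le C\epsilon$ on every slice with $t\ge t_1$.

Fix $t\in[t_1,T)$, and let $z_\pm$ attain the two maxima. At these points $V=\gamma$ and $\partial_xV=\pm\theta_\pm p^\top$ with $\theta_\pm>0$. In the extended case we also have $\partial_{\tilde x}V=0$.

Let $c_x$ be the $x$-component of $c(t)$. Then (16), (17) and monotonicity of $D$ give $\theta_\pm(\chi_\pm\mp p^\top c_x)\ge\epsilon h(p)$. Hence

$$\frac1{\theta_+}+\frac1{\theta_-}\le\frac{2\chi}{\epsilon h(p)}.$$

Substituting $w=w_\pm(u)$ from (7) into (9a) at $z_\pm$ gives

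$$-\partial_tV/\theta_\pm\ \ge\ \alpha-C\epsilon-\beta/\theta_\pm.$$

For any $v<-\partial_tV/\theta_\pm$, moving the $x$-component of $z_\pm$ with velocity $\pm vp/|p|^2$ keeps the point in $\Omega$ for a short time. Thus the lower right Dini derivative of $\chi_\pm$ is at least $-\partial_tV/\theta_\pm$. In the same Dini sense,

$$\dot\chi\ge\alpha-C\epsilon-\frac{\beta\chi}{\epsilon h(p)}\qquad\text{on }[t_1,T).$$

*Step 3: conclusion.* Since $\chi(t_1)\ge0$, the comparison lemma gives

$$\chi(T)\ge\epsilon h(p)\,\frac{\alpha-C\epsilon}{\beta}\big(1-e^{-\beta K/h(p)}\big)>\epsilon h(p)$$

for small $\epsilon$. This contradicts (9b), so (17) fails. Lemma 4 now gives (6) with $\Gamma_1=\rho h(p)$, and $h(p)$ can be taken arbitrarily close to $\Gamma$. ∎

In the small-target limit, quadratic storage functions therefore certify at most the fraction $2^{-n/2}$ of the volume of the BRS. The same bound holds for the union of all their certified sets.

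## V. The Cost of Auxiliary States

Auxiliary states are introduced in [1] to make the search for the control law convex. By Theorem 2 they cost nothing to leading order when the degree is unrestricted. At degree two they force the effective feedback to be affine, which matters when there are several inputs. For one input there is no further loss, in line with the exactness result of Hu and Lin [13] for invariant ellipsoids under single-input saturation.

**Theorem 4.** Consider extended certificates that are quadratic in $z$.

(a) Under Assumption 1 they attain $(4r)^{-1/4}$, where $r=\operatorname{rank}B$. For $r=1$ their efficiency is exactly $1/\sqrt2$.

(b) For every $r\ge1$ and $\sigma\in(0,1)$, there is a linear plant satisfying Assumption 1, with $\operatorname{rank}B=r$ and $2^r$ inputs, for which they are limited to $\big(6/((1-\sigma^2)r)\big)^{1/4}$.

*Proof.* (a) Write $\{B^\top q:h(q)\le\Gamma\}=J\mathbb B$, with $J\in\mathbb R^{m\times r}$ injective. The set $\mathcal F=\{F\in\mathbb R^{m\times r}:F\mathbb B\subseteq\sqrt r\,U\}$ is compact and convex. For $\Sigma\succeq0$ of trace one, let

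$$\Phi(F,\Sigma)=\operatorname{tr}\big[\Sigma\big(\tfrac14J^\top J+J^\top F+\sigma^2F^\top F\big)\big].$$

Given $\Sigma=\sum_jc_jv_jv_j^\top$ with an orthonormal basis $v_j$, define $Fv_j=u^*(Jv_j)$. Then $F\in\mathcal F$, because $\sum_j|v_j^\top v|\le\sqrt r$ for $v\in\mathbb B$. Also $\Phi(F,\Sigma)=\sum_jc_jH(Jv_j)\le0$.

The function $\Phi$ is continuous, convex in $F$ and linear in $\Sigma$. The minimax theorem therefore gives one $F\in\mathcal F$ with $\mathcal H(Jv,Fv)\le0$ for all $v$.

With $J^\dagger$ the pseudoinverse, the linear map $\kappa(q)=FJ^\dagger B^\top q$ satisfies (11) for $\Gamma_0=\nu\Gamma/\sqrt r$. Apply Proposition 1 with $\varphi(s)=s^2$ and let $\nu\to1$. For $r=1$, Theorem 3(b) gives the matching limitation.

(b) We use the classical embedding of Euclidean space by sign vectors. Let $n=r$, $m=2^n$, $f=0$, $g=B$, $N=I$ and $U=[-1,1]^m$. The columns $B_i$ are the vectors of $\{\pm1\}^n$ divided by $\sqrt m$. Then $BB^\top=I$, and $\zeta=B^\top p$ satisfies $\sum_i\zeta_i^4\le3|p|^4/m$.

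Take $u_i=-\operatorname{sat}(\zeta_i/2)$. Checking the cases $|\zeta_i|\le2$ and $|\zeta_i|>2$ separately gives

$$H(\zeta)\le\sum_i\Big(-\frac{1-\sigma^2}{4}\zeta_i^2+\frac{\zeta_i^4}{8}\Big)\le-\frac{1-\sigma^2}{4}|p|^2+\frac{3|p|^4}{8m}.$$

Hence $\Gamma\ge\sqrt{2(1-\sigma^2)m/3}$.

Now take a quadratic extended certificate. Its Hessian is positive definite, so

$$\bar V:=\min_{\tilde x}V=\gamma+D\big[(x-c)^\top S^{-1}(x-c)-1\big],$$

with minimizer $\tilde x=u_c+F(x-c)$. The coefficients are $\mathcal C^1$ in $t$, and $S\succ0$. Since $\partial_{\tilde x}V=0$ at the minimizer, $\bar V$ satisfies (9) with this affine feedback. In particular, the rows of $F$ obey $F_iSF_i^\top\le1$, and $S(T)\preceq\epsilon^2I$.

Evaluate (9a) at $x=c\pm Sp$, where $p^\top Sp=1$. Maximize over $w$, discard $\sigma^2|u|^2$, and average the two inequalities to obtain

$$p^\top\dot Sp\ge D|p|^2+2p^\top BFSp.$$

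By homogeneity, this holds for all $p$. The Cauchy–Schwarz inequality gives

$$|\operatorname{tr}(BFS)|\le\sum_i(B_i^\top SB_i)^{1/2}\le\sqrt{m\operatorname{tr}S}.$$

Therefore $\operatorname{tr}\dot S\ge nD-2\sqrt{m\operatorname{tr}S}$.

Fix $\Gamma_1>2\sqrt{m/n}$ and $K>(\Gamma_1-2\sqrt{m/n})^{-1}$, and suppose that $D(T-K\epsilon)\ge\epsilon\Gamma_1$. On $[T-K\epsilon,T]$ we then have

$$\operatorname{tr}\dot S\ge n\epsilon\big(\Gamma_1-2\sqrt{m/n}\big)\qquad\text{whenever }\operatorname{tr}S\le n\epsilon^2.$$

Integrating backward from $\operatorname{tr}S(T)\le n\epsilon^2$ gives $\operatorname{tr}S(T-K\epsilon)<0$, which is impossible.

By Lemma 4, the class is limited to $(2\sqrt{m/n}/\Gamma)^{1/2}$. The lower bound on $\Gamma$ completes the proof. ∎

## VI. Examples

For one input with $U=[-\bar u,\bar u]$, we have $H(\zeta)>0$ exactly when $|\zeta|>2\bar u(1+\sqrt{1-\sigma^2})$. Hence

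$$\Gamma=\frac{2\bar u\,(1+\sqrt{1-\sigma^2})}{\sqrt{B^\top NB}}.\tag{18}$$

### A. Integrator Example

Let $\dot x=u+w$, $U=X=[-1,1]$ and $\sigma=0.2$. The sets have the following leading-order radii as $\epsilon\to0$.

| Set | Radius |
|---|---|
| Best quadratic certificate, static or extended | $6.89\sqrt{\epsilon T}$ |
| Best symmetric convex static certificate, degree 4 | $6.89\sqrt{\epsilon T}$ |
| Best symmetric convex static certificate, degree 6 | $8.29\sqrt{\epsilon T}$ |
| Exact BRS | $9.75\sqrt{\epsilon T}$ |

Suppose instead that the perturbation obeys the pointwise bound $|w|\le0.2|u|$. Then $u=-\operatorname{sat}(x/\epsilon)$ succeeds for all $|\xi|\le0.8T$, however small $\epsilon$ is. The $\sqrt\epsilon$ collapse thus comes from the ability of a norm-bounded perturbation to save its reserve for the end.

### B. Generic Transport Model Example

The aircraft model in [1, Section V-A] has a controllable linearization, with $B=[-0.317,\,-59.989]^\top$, $\bar u=0.261$ and $N=I$. Replace its sector uncertainty by a norm-bounded one with $\sigma=0.2$. Then (18) gives $\Gamma\approx0.0172$.

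To leading order, the exact BRS is $\{\xi^\top W^{-1}\xi\le0.413\,\epsilon\}$. The best quadratic certificate gives $\{\xi^\top W^{-1}\xi\le0.207\,\epsilon\}$, which has half the area.

## VII. Conclusions

Under Assumption 1, the BRS of a shrinking target is asymptotic to $\sqrt\epsilon\,\mathcal E$. No causal controller improves on the dissipation conditions of [1] to leading order. Their best quadratic certificates can be improved by exactly $\sqrt2$ for single-input plants, and by order $r^{1/4}$ in the worst case for input matrices of rank $r$ and fixed $\sigma$.

The attaining storage functions vary on a time scale of order $\epsilon$. We make no claim about the SOS degree needed to represent them, or about whether the alternating algorithm of [1] finds them. For nonconvex polynomials of degree four or more, the only limitation proved here is Theorem 1. The results do not cover time-invariant or parametric perturbation classes, or plants with an unperturbed input, such as the quadrotor in [1].

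## References

[1] H. Yin, P. Seiler and M. Arcak, "Backward reachability using integral quadratic constraints for uncertain nonlinear systems," *IEEE Control Systems Letters*, 2021. arXiv:2003.05617.

[2] I. M. Mitchell, A. M. Bayen and C. J. Tomlin, "A time-dependent Hamilton–Jacobi formulation of reachable sets for continuous dynamic games," *IEEE Trans. Automatic Control*, 2005.

[3] H. Yin, M. Arcak, A. Packard and P. Seiler, "Backward reachability for polynomial systems on a finite horizon," arXiv:1907.03225.

[4] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Automatic Control*, 1997.

[5] N. Junnarkar, P. Seiler and M. Arcak, "Polynomial constraints for robustness analysis of nonlinear systems," arXiv:2604.01198.

[6] P. Rousse, P.-L. Garoche and D. Henrion, "Parabolic set simulation for reachability analysis of linear time-invariant systems with integral quadratic constraint," arXiv:1902.10982.

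[7] A. N. Daryin, *Control Synthesis under Double and Heterogeneous Constraints* (in Russian), dissertation, Moscow State University, 2004.

[8] O. So, E. Yu and C. Fan, "LEAP-CBF: A safety filter for uncertain systems with least-effort adversarial potentials," arXiv:2609.28364.

[9] P. Trodden, J. M. Maestre and H. Ishii, "On the limits of robust control under adversarial disturbances," arXiv:2507.03630.

[10] B. T. Polyak, "Convexity of the reachable set of nonlinear systems under $L_2$ bounded controls," *Dynamics of Continuous, Discrete and Impulsive Systems, Series A*, 2004.

[11] M. Krstić, I. Kanellakopoulos and P. Kokotović, *Nonlinear and Adaptive Control Design*, Wiley, 1995.

[12] A. B. Kurzhanski and I. Vályi, *Ellipsoidal Calculus for Estimation and Control*, Birkhäuser, 1997.

[13] T. Hu and Z. Lin, "Exact characterization of invariant ellipsoids for single input linear systems subject to actuator saturation," *IEEE Trans. Automatic Control*, 2002.
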